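# WORST-CASE COMPLEXITY OF SPLIT EQUALITY VARIATIONAL INEQUALITY PROBLEMS FOR LIPSCHITZ PSEUDOMONOTONE MAPPINGS ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations needed to solve a consistent split equality variational inequality problem to accuracy $\varepsilon$ in the dual gap functions, when the mappings are defined and pseudomonotone only on their constraint sets. The spaces are $q$-uniformly convex up to renorming. The sets are bounded convex bodies with boundary smoothness of order $s\in[1,2]$, where $s=1$ is no restriction. For Lipschitz mappings we give a strongly convergent algorithm that uses $O(\varepsilon^{-q(1+1/s)})$ evaluations. For each $q\ge2$ and each $s$ we construct a body in $\ell_q$ on which no randomized algorithm has a better order. In Hilbert space the worst-case exponent is therefore $4$, and every exponent in $[3,4]$ occurs, whereas $O(\varepsilon^{-2})$ evaluations suffice for monotone Lipschitz mappings. For $\nu$-Hölder mappings we determine the worst-case exponent whenever $s\ge\min\{1+\nu,1/\nu\}$. On a set without interior there may be no finite bound.

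*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C60, 46B20.

*Key words and phrases.* Pseudomonotone mapping, split equality problem, dual gap function, oracle complexity, uniform smoothness.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Following Karamardian [10], we call $G:C\to E^*$ *pseudomonotone* if

$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \langle Gy,y-x\rangle\ge0\qquad(x,y\in C).\tag{1}$$

The product of a monotone mapping and a positive function has this property. We write $VI(C,G)$ for the set of $x\in C$ such that $\langle Gx,y-x\rangle\ge0$ for all $y\in C$.

Take pseudomonotone mappings $G:C\to E_1^*$ and $H:D\to E_2^*$, and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. The *split equality variational inequality problem* asks for a point of

$$\Omega=\{(u,v)\in VI(C,G)\times VI(D,H):Au=Bv\}.\tag{2}$$

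This form of coupling is due to Moudafi [14]. For $B=I$ one obtains the split problem of Censor, Gibali and Reich [5]. For $A=B=I$ one seeks a common solution of two variational inequalities.

Strong convergence theorems for (2) were obtained by Kwelegano *et al.* [11] in Hilbert spaces, and by Boikanyo and Zegeye [3] in uniformly convex and uniformly smooth spaces. Wega [20] asked for a method in more general spaces, and proposed one intended to need neither uniform continuity nor sequential weak continuity. The argument in [20] still appeals to uniform continuity after its inequality (82), and we do not use that theorem. These convergence theorems do not say how much work a prescribed accuracy requires.

We measure accuracy by the *dual gap function*

$$\operatorname{gap}_G(x)=\sup_{y\in C}\langle Gy,x-y\rangle .$$

A pair $(u,v)\in C\times D$ is an *$\varepsilon$-solution* if

$$\operatorname{gap}_G(u)\le\varepsilon,\qquad \operatorname{gap}_H(v)\le\varepsilon,\qquad \|Au-Bv\|\le\varepsilon.\tag{3}$$

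The dual gap is convex and weakly lower semicontinuous. For continuous pseudomonotone $G$ its zero set is $VI(C,G)$. Hence weak cluster points of $\varepsilon$-solutions, as $\varepsilon\to0$, belong to $\Omega$ without any weak continuity assumption.

For one monotone Lipschitz mapping in a Euclidean space, Nemirovski [15] reaches dual gap $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations. His averaging argument needs monotonicity. For $\nu$-Hölder pseudomonotone mappings, Dang and Lan [6] obtain the rate $O(n^{-\nu/2})$ for $\sup_y\langle Gx,x-y\rangle$, but this quantity controls the dual gap only under further assumptions. The cutting plane analysis of Goffin, Marcotte and Zhu [7] uses strengthened forms of (1). Anagnostides *et al.* [1] show that a small dual gap can require exponentially many evaluations in the dimension if one knows only that the dual gap has a zero.

**Question.** How many evaluations of $G$ and $H$ are necessary and sufficient for (3), and which convexity, smoothness and continuity hypotheses determine this number?

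Suppose that $E_1$ and $E_2$ have equivalent norms with modulus of convexity of power type $q$, and that $\Omega\ne\emptyset$. For mappings with given bounds on their norms and Lipschitz constants, we prove the following.

| Mappings | Bounded closed convex sets $C,D$ | Evaluations |
|---|---|---|
| monotone | arbitrary | $O(\varepsilon^{-q})$ |
| pseudomonotone | $s$-smooth bodies, $1\le s\le2$ | $\Theta(\varepsilon^{-q(1+1/s)})$ |
| pseudomonotone | with nonempty interior | $\Theta(\varepsilon^{-2q})$ |
| pseudomonotone | arbitrary | no finite bound in general |

Here $\Theta$ has a worst-case meaning. The upper bound holds for all spaces and bodies in the class. The lower bound holds on one body in $\ell_q$, independent of $\varepsilon$, for all randomized algorithms and with $A=B=I$. Only evaluations of $G$ and $H$ are counted.

The strong convexity assumption in [20] gives $q=2$, so the worst-case exponent for Lipschitz mappings on convex bodies in that setting is $4$. Our extremal bodies are unit balls of equivalent norms. Thus smoothness, which plays no role in the monotone bound, changes the pseudomonotone exponent even among renormings of Hilbert space.

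For $\nu$-Hölder mappings, put $\sigma=\min\{s,1+\nu\}$. We show that the worst-case exponent is

$$q\max\{1+1/\sigma,\ 1/\nu\}\qquad\text{provided that } s\ge\min\{1+\nu,1/\nu\}.$$

If $\nu\sigma=1$ and $\nu<1$, the two bounds differ by a power of a logarithm.

The upper bound rests on a consequence of (1). Near a point with large dual gap, all the cutting half-spaces contain a common disc of codimension at most three, which can be much wider than continuity alone guarantees. The lower bound hides a point that witnesses the large gap from every evaluation.

Several tools come from earlier work. Our outer iteration is a shrinking projection method [19], and sampling in a small ball goes back to Goldstein [8]. The local test adapts Shor's space dilation to Banach spaces, in a form related to [9, 18]. Maxima of signed coordinates are the classical hard functions of [16], and their analysis by revealing random signs follows [4].

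## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space, $B(x,\rho)$ is a closed ball, and $a_+=\max\{a,0\}$.

**Definition.** Let $2\le q<\infty$. A convex function $f:E\to[0,\infty)$ is *$q$-convex* if it is bounded on bounded sets and

$$f(y)\ge f(x)+\langle x^*,y-x\rangle+\|y-x\|^q\qquad(x,y\in E,\ x^*\in\partial f(x)).$$

*Remark 2.1.* If an equivalent norm has modulus of convexity of power type $q$, a multiple of its $q$-th power is $q$-convex [21]. Every superreflexive space has such a norm for some $q$ [17]. On $\mathbb R$ the function $2^{q-1}|t|^q$ is $q$-convex [12]. Hence $2^{q-1}\|x\|^q$ is $q$-convex on $\ell_q$.

**Definition.** Let $1\le s\le2$. A bounded set $C\subset E$ is an *$s$-smooth body* if $C=\{\Gamma\le1\}$, where $\Gamma:E\to[0,\infty)$ is convex, vanishes at some point $o$, and satisfies

$$\Gamma(x+h)+\Gamma(x-h)-2\Gamma(x)\le K\|h\|^s\tag{4}$$

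for $x,h$ in any bounded set, with $K$ depending on that set.

*Remark 2.2.* Taking $x=o$ shows that $\Gamma$ is bounded, and hence Lipschitz, on bounded sets. Every bounded closed convex set with an interior point $o$ is $1$-smooth: take its Minkowski functional about $o$. The unit ball of a norm with modulus of smoothness of power type $s$ is $s$-smooth, with $\Gamma=\|\cdot\|^s$; see [21].

The next lemma follows from weak compactness, the optimality condition and the subdifferential sum rule.

**Lemma 2.3.** *Let $\Phi$ be continuous and convex on $E$, and suppose that*

$$\Phi(y)\ge\Phi(x)+\langle x^*,y-x\rangle+\Psi(y-x)\qquad(x,y\in E,\ x^*\in\partial\Phi(x)).$$

*On any nonempty bounded closed convex set $Z$, the function $\Phi$ has a minimizer $\bar z$, and $\Phi(z)\ge\Phi(\bar z)+\Psi(z-\bar z)$ for $z\in Z$. The hypothesis is preserved when pairs $(\Phi,\Psi)$ are added.*

**Lemma 2.4** (Minty's lemma; see [13]). *If $G:C\to E^*$ is continuous and pseudomonotone, then $VI(C,G)=\{x\in C:\operatorname{gap}_G(x)=0\}$.*

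**Lemma 2.5.** *Let $2\le P<\infty$ and $1\le s\le2$. On $\ell_P$ the function $\phi=\|\cdot\|^s$ satisfies (4) with one constant $K$ for all $x,h$. If $s>1$, its derivative is $(s-1)$-Hölder.*

*Proof.* By [2], $\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2(P-1)\|h\|^2$. Concavity and subadditivity of $t^{s/2}$ give (4). If $s>1$, it follows that $\phi$ is differentiable and that $0\le\phi(x+h)-\phi(x)-\langle\phi'(x),h\rangle\le K\|h\|^s$. For $\|h\|=\|y-x\|$ we obtain

$$\langle\phi'(y)-\phi'(x),h\rangle\le\phi(y+h)-\phi(x)-\langle\phi'(x),y+h-x\rangle\le K(2\|h\|)^s.\qquad\square$$

**Definition.** For $0<\nu\le1$, let $\mathcal P_\nu(C)$ be the class of pseudomonotone mappings $G:C\to E^*$ with

$$\|Gx\|\le1,\qquad\|Gx-Gy\|\le\|x-y\|^\nu\qquad(x,y\in C).$$

Other bounds are reduced to these by dividing $G$ by a constant.

An *algorithm* knows the spaces, $C,D,A,B,\nu$ and $\varepsilon$. It chooses points of $C$ or $D$, receives the exact values of $G$ or $H$ there, and returns a pair in $C\times D$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed.

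We denote by $\mathcal N(\varepsilon)$ the least $T$ for which some algorithm with at most $T$ evaluations returns an $\varepsilon$-solution with probability at least $1/2$, for all $G\in\mathcal P_\nu(C)$ and $H\in\mathcal P_\nu(D)$ with $\Omega\neq\emptyset$.

## 3. Main results

**Assumption 1.**

- (A1) $E_1$ and $E_2$ are reflexive and carry $q$-convex functions $f_1$ and $f_2$. The Banach space $E_3$ is arbitrary.
- (A2) $C\subset E_1$ and $D\subset E_2$ are $s$-smooth bodies.
- (A3) $G\in\mathcal P_\nu(C)$ and $H\in\mathcal P_\nu(D)$.
- (A4) $A$ and $B$ are bounded linear operators, and $\Omega\ne\emptyset$.

We may assume that $C$ and $D$ have diameter at most $1$. Indeed, for $R\ge1$, replace $C$, $G$, $f_1$ by $C/R$, $G(R\,\cdot)/R$, $f_1(R\,\cdot)$, and do the same in $E_2$. An $\varepsilon/R^2$-solution of the new problem gives an $\varepsilon$-solution of the old one.

Fix $K\ge1$ such that, for both bodies, $\Gamma$ is $K$-Lipschitz within distance $1$ of the body, and (4) holds for $x$ in the body and $\|h\|\le1$. In this section, $c$ denotes constants depending only on $q,s,\nu,K$ and on bounds for $f_1,f_2$ on the bodies and the unit balls. Put

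$$\sigma=\min\{s,1+\nu\},\qquad \kappa=\frac q\sigma+q\max\Big\{1,\frac1{\nu\sigma}\Big\}.$$

Let $\mathcal L(\varepsilon)=\log^{2q}(2/\varepsilon)$ if $\nu\sigma=1$ and $\nu<1$, and let $\mathcal L(\varepsilon)=1$ otherwise.

For $\varepsilon=2^{-k}$ with $k\ge1$, we define a list $\mathcal S(\varepsilon)$ of pairs $(\rho,r)$. If $\nu=s=1$, it consists of the single pair $(\varepsilon/4,\varepsilon/(8K))$. Otherwise put

$$J=k+2,\qquad\rho_j=2^{-j},\qquad\alpha=\frac{1-\nu\sigma}{1+\nu},\qquad S=\sum_{j=1}^J\rho_j^\alpha,$$

and take the pairs $(\rho_j,r_j)$ for $1\le j\le J$, where

$$\delta_j=\frac{\varepsilon\rho_j^\alpha}{4S},\qquad \theta_j=\frac12\Big(\frac{\delta_j}{16\rho_j}\Big)^{1/\nu},\qquad r_j=\Big(\frac{\theta_j\delta_j}{32K}\Big)^{1/\sigma}.\tag{5}$$

Note that $\sum_j\delta_j=\varepsilon/4$ and $\delta_j\le\rho_j$.

By the choice of $\alpha$, the product $\rho_jr_j$ does not depend on $j$. It is a constant multiple of $(\varepsilon/S)^{(1+\nu)/(\nu\sigma)}$. Moreover, $S\le c$ if $\alpha>0$, $S=J$ if $\alpha=0$, and $S\le c\varepsilon^\alpha$ if $\alpha<0$. In every case, therefore,

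$$(\rho r)^{-q}\le c\,\varepsilon^{-\kappa}\mathcal L(\varepsilon)\qquad\text{for }(\rho,r)\in\mathcal S(\varepsilon).\tag{6}$$

We state the local test for $(C,G,f_1)$. The test for $(D,H,f_2)$ is the same.

---

**Algorithm 1** (test of $x\in C$ with parameters $(\rho,r)$). Put

$$Z=\{z:\|z\|\le1,\ x+\rho z\in C\},\qquad\Lambda=2+\sup_{\|z\|\le1}f_1(z),$$

$$\tau=\frac{r}{100^3\,4^{q+2}\Lambda},\qquad T=\lceil\tau^{-q}\rceil,\qquad h=\tau^{q-1},\qquad\mu=\frac h{2^q\Lambda}.$$

Start with $\Phi_1=f_1$ and $N_1=\|\cdot\|$. Write $N_t^*$ for the dual norm of $N_t$. Perform Steps 1 and 2 for $t=1,\dots,T$.

**Step 1.** Let $z_t$ minimize $\Phi_t$ on $Z$, and evaluate $G$ at $x_t=x+\rho z_t$. If $Gx_t=0$, stop without rejecting $x$.

**Step 2.** Put $g_t=Gx_t/N_t^*(Gx_t)$ and $b_t(z)=\langle g_t,z_t-z\rangle$. Define

$$\Phi_{t+1}=\Phi_t+2^{q-1}\mu|b_t|^q-hb_t,\qquad N_{t+1}(d)^q=N_t(d)^q+\mu|\langle g_t,d\rangle|^q.$$

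**Step 3.** Put $Q=\{y\in C:\langle Gx_t,y-x_t\rangle\le0\text{ for all }t\le T\}$. If $\operatorname{dist}(x,Q)\ge\rho/2$, *reject* $x$ and return $Q$.

---

The test makes at most $cr^{-q}$ evaluations. By (1), $VI(C,G)\subset Q$.

---

**Algorithm 2.** Put $F(u,v)=f_1(u)+f_2(v)$, $X_0=C\times D$ and $\varepsilon=1/2$. For $n=0,1,\dots$ do the following.

**Step 1.** Let $(u_n,v_n)$ minimize $F$ on $X_n$.

**Step 2.** If $\|Au_n-Bv_n\|>\varepsilon$, choose a unit functional $\phi\in E_3^*$ that norms $Au_n-Bv_n$. Put $X_{n+1}=\{(u,v)\in X_n:\langle\phi,Au-Bv\rangle\le0\}$ and begin the next iteration.

**Step 3.** Run through $\mathcal S(\varepsilon)$ in order of increasing $\rho$. For each pair, apply Algorithm 1 to $u_n$ and to $v_n$. At the first rejection, let $X_{n+1}$ be $X_n\cap(Q\times D)$ or $X_n\cap(C\times Q)$, respectively, and begin the next iteration.

**Step 4.** If no test rejects, record $(u_n,v_n)$ as the answer for accuracy $\varepsilon$. Put $X_{n+1}=X_n$ and halve $\varepsilon$.

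---

Call $x\in C$ *$(\rho,r)$-dominated* if there are $p\in C$ and a subspace $V\subset E_1^*$ of dimension at most $3$ such that every $x'\in C\cap B(x,\rho)$ satisfies

$$Gx'\ne0,\qquad\langle Gx',x'-p\rangle\ge\max\{r^2\|Gx'\|,\ r\operatorname{dist}(Gx',V)\}.\tag{7}$$

The algorithm knows neither $p$ nor $V$.

**Lemma 3.1.** *Suppose that (A1)–(A3) hold. If $\varepsilon=2^{-k}$ and $\operatorname{gap}_G(x)>\varepsilon$, then $x$ is $(\rho,r)$-dominated for some $(\rho,r)\in\mathcal S(\varepsilon)$.*

*Proof.* Choose $y\in C$ such that $g=Gy$ satisfies $\langle g,x-y\rangle>\varepsilon$. We use the following consequence of (1):

$$\langle Gz,x'-z\rangle>0\ \Longrightarrow\ Gx'\neq0\ \text{ and }\ \langle Gx',x'-z\rangle\ge0.\tag{8}$$

For the first conclusion, note that $Gx'=0$ would give $\langle Gz,z-x'\rangle\ge0$.

Suppose first that $\nu=s=1$. Put $p=y+(\varepsilon/8)(o-y)$, so that $\Gamma(p)\le1-\varepsilon/8$. The ball about $p$ of radius $r=\varepsilon/(8K)$ lies in $C\cap B(y,\varepsilon/4)$. For $z$ in this ball and $x'\in C\cap B(x,\varepsilon/4)$, we have $\langle Gz,x'-z\rangle>\varepsilon-3\varepsilon/4$. Now (8) gives (7) with $V=\{0\}$.

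We treat the remaining cases in three steps.

*Choice of scale.* For $0\le j\le J$, with $\rho_0=1$, put

$$a_j=\min\{\langle g,x'-y\rangle:x'\in C\cap B(x,\rho_j)\}.$$

Then $a_0\le0$ and $a_J>3\varepsilon/4$. Since $\sum_j\delta_j=\varepsilon/4$, there is a largest $j\ge1$ with $a_{j-1}\le a_j-\delta_j$. By maximality,

$$a_j-\delta_j\ge a_J-\sum_{i\ge j}\delta_i>\varepsilon/2\ge\delta_j.$$

By convexity, some $x''\in C\cap B(x,2\rho_j)$ satisfies $\langle g,x''-y\rangle=a_j-\delta_j$.

Drop the index $j$ from $\rho,\delta,\theta,r$, and put $\hat x=x''+(\delta/4)(o-x'')$. Then $\Gamma(\hat x)\le1-\delta/4$. For every $x'\in C\cap B(x,\rho)$,

$$\langle g,\hat x-y\rangle\ge\tfrac34\delta,\qquad\langle g,x'-\hat x\rangle\ge\tfrac34\delta,\qquad\|x'-\hat x\|\le4\rho.\tag{9}$$

*The disc.* Put $p=y+\theta(\hat x-y)$, so that $\Gamma(p)\le1-\theta\delta/4$. Choose $\ell\in\partial\Gamma(p)$ and let

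$$V=\operatorname{span}\{g,Gp,\ell\}.$$

Let $Y\subset E_1$ be the common kernel of these three functionals. Write $r_0=r^\sigma=\theta\delta/(32K)$. Since $\delta\le\delta/\rho\le32\theta^\nu$, we have $r_0\le\theta^{1+\nu}\le\theta^\sigma$. Thus $r^2\le r_0\le r\le\theta<1$.

Let $z=p+d$, where either $\|d\|\le r_0$, or $d\in Y$ and $\|d\|\le r$. We claim that

$$z\in C,\qquad|\langle g,d\rangle|\le r_0,\qquad|\langle Gz,d\rangle|\le r_0.\tag{10}$$

In the first case $\Gamma(z)\le\Gamma(p)+Kr_0\le1$, and the two bounds are immediate.

In the second case $\Gamma(p-d)\ge\Gamma(p)$, so (4) gives $\Gamma(z)\le\Gamma(p)+Kr^s\le1$. Also $\langle g,d\rangle=0$ and

$$|\langle Gz,d\rangle|=|\langle Gz-Gp,d\rangle|\le r^{1+\nu}\le r_0.$$

This proves (10).

*Two uses of pseudomonotonicity.* By (9) and (10), $\langle g,z-y\rangle\ge\frac34\theta\delta-r_0\ge0$. Hence $\langle Gz,z-y\rangle\ge0$. The identity

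$$\theta(\hat x-z)=(1-\theta)(z-y)-d$$

now gives $\langle Gz,\hat x-z\rangle\ge-r_0/\theta\ge-\delta/32$.

Since $\|z-y\|\le2\theta$, we have $\|Gz-g\|\le\delta/(16\rho)$. By (9), $\langle Gz,x'-\hat x\rangle\ge\delta/2$. Adding the two estimates gives $\langle Gz,x'-z\rangle>0$.

By (8), $Gx'\ne0$ and $\langle Gx',x'-p\rangle\ge\langle Gx',d\rangle$. Take the supremum over both kinds of $d$. The restriction of $Gx'$ to $Y$ has norm $\operatorname{dist}(Gx',V)$, so (7) follows. $\square$

**Lemma 3.2.** *Suppose that (A1)–(A3) hold and $0<\rho,r\le1$. If $x$ is $(\rho,r)$-dominated, then Algorithm 1 rejects $x$.*

*Proof.* By (7), the test meets no zero of $G$. Suppose that it does not reject. Choose $\tilde x\in Q$ with $\|\tilde x-x\|<\rho/2$, and define $y\in Z$ by

$$x+\rho y=(1-\rho/2)\tilde x+(\rho/2)p.$$

Since $\langle g_t,x_t-\tilde x\rangle\ge0$, (7) gives

$$\beta_t:=b_t(y)\ge\tfrac12\max\{r^2\|g_t\|,\ r\operatorname{dist}(g_t,V)\}.\tag{11}$$

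Let $I=\{t\le T:\beta_t\le r/16\}$. We derive contradictory bounds for $|I|$.

*Lower bound for $|I|$.* Lemma 2.3, Remark 2.1 and $N_t^*(g_t)=1$ give

$$\Phi_t(z)-\Phi_t(z_t)\ge N_t(z-z_t)^q\ge|b_t(z)|^q\qquad(z\in Z).\tag{12}$$

Since $hb\le|b|^q+\tau^q$ for all real $b$, it follows that $\min_Z\Phi_{t+1}\ge\min_Z\Phi_t-\tau^q$.

Put $\Delta_t=\Phi_t(y)-\min_Z\Phi_t\ge0$. If $\Delta_t\le\Lambda$, then $\beta_t^{q-1}\le\Lambda$ by (12). Hence $2^{q-1}\mu\beta_t^q\le h\beta_t/2$, and

$$\Delta_{t+1}\le\Delta_t-h\beta_t/2+\tau^q.$$

We have $\Delta_1\le\Lambda-2$ and $T\tau^q\le2$. By induction, the last inequality holds for every $t\le T$. Summing it gives

$$\sum_{t\le T}\beta_t\le2\Lambda\tau^{1-q}\le2\Lambda\tau T\le rT/32.$$

Therefore $|I|\ge T/2$.

*Upper bound for $|I|$.* For $t\in I$, (11) gives $\|g_t\|\le1/(8r)$ and provides $\bar g_t\in V$ with $\|g_t-\bar g_t\|\le1/8$. In particular $\|\bar g_t\|\le1/r$. Since $\|g_t\|\ge N_t^*(g_t)=1$, the dimension $m$ of $V$ is positive.

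Fix a determinant on $V$. Let $W_t$ be the union of the unit ball of $V$ and $\{\bar g_i:i\in I,\ i\le t\}$. Let $D_t$ be the largest absolute determinant of $m$ vectors from $W_t$. The sequence $D_t$ is nondecreasing, and $0<D_0\le D_t\le r^{-3}D_0$.

Group the indices of $I$ by the value of $\lfloor\log_2(D_t/D_0)\rfloor$. There are at most $1+3\log_2(1/r)\le3/r$ groups.

Consider a group with first index $t_0$, and choose a basis from $W_{t_0}$ that attains $D_{t_0}$. By Cramer's rule, every $\bar g_t$ of the group has coordinates in $[-2,2]^m$. The norms $N_t^*$ decrease with $t$ and are bounded by $\|\cdot\|$. Hence each basis vector has $N_t^*$-norm at most $2$ for $t\ge t_0$.

Divide $[-2,2]^m$ into at most $96^3$ cubes of side $1/24$. If $i<t$ belong to the same group and cube, then

$$N_t^*(g_t-g_i)\le\tfrac28+\tfrac{3\cdot2}{24}=\tfrac12.$$

Choose $d$ with $N_t(d)=1=\langle g_t,d\rangle$. Each such $i$ has $\langle g_i,d\rangle\ge1/2$, and so contributes at least $\mu2^{-q}$ to $N_t(d)^q=1$. Thus one cube of one group contains at most

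$$1+2^q/\mu\le2^{2q+1}\Lambda\tau T$$

indices. Consequently

$$|I|\le(3/r)\,96^3\,2^{2q+1}\Lambda\tau T<T/2,$$

a contradiction. $\square$

**Theorem 3.3.** *Suppose that Assumption 1 holds. For each $\varepsilon=2^{-k}$, Algorithm 2 records an $\varepsilon$-solution after at most*

$$c\,\varepsilon^{-\kappa}\mathcal L(\varepsilon)$$

*evaluations of $G$ and $H$ in total. The sequence $\{(u_n,v_n)\}$ converges strongly to the unique minimizer of $F$ on $\Omega$.*

*Proof.* The sets $X_n$ are closed, convex and decreasing, and they contain $\Omega$. Thus $F_n=F(u_n,v_n)$ is nondecreasing and $0\le F_n\le\min_\Omega F$. By Lemma 2.3,

$$\|u_m-u_n\|^q+\|v_m-v_n\|^q\le F_m-F_n\qquad(m>n).\tag{13}$$

Consider the iterations performed with one value of $\varepsilon$. An iteration that ends in Step 2 makes no evaluation and satisfies

$$\varepsilon<\|A\|\,\|u_{n+1}-u_n\|+\|B\|\,\|v_{n+1}-v_n\|.$$

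By (13), there are only finitely many such iterations.

If an iteration ends with a rejection at radius $\rho$, then $F_{n+1}-F_n\ge(\rho/2)^q$. Hence these iterations are also finite in number. By (6), a test at radius $\rho'$ costs at most $c(\rho')^q\varepsilon^{-\kappa}\mathcal L(\varepsilon)$ evaluations. The radii increase geometrically, so the whole iteration costs at most

$$c\rho^q\varepsilon^{-\kappa}\mathcal L(\varepsilon)\le c\,(F_{n+1}-F_n)\,\varepsilon^{-\kappa}\mathcal L(\varepsilon).$$

These costs telescope.

Step 4 is therefore reached, and that iteration costs at most $c\varepsilon^{-\kappa}\mathcal L(\varepsilon)$. By Lemmas 3.1 and 3.2, the recorded pair satisfies (3). Summing over $\varepsilon,2\varepsilon,\dots,1/2$ proves the bound.

By (13), the whole sequence is Cauchy. The gap functions are $1$-Lipschitz, so its limit $(u^*,v^*)$ has zero gaps and satisfies $Au^*=Bv^*$. By Lemma 2.4 the limit lies in $\Omega$. Finally, $F(u^*,v^*)\le\min_\Omega F$, and uniqueness follows from Lemma 2.3. $\square$

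**Corollary 3.4.** *Under Assumption 1 with $\nu=1$, we have $\mathcal N(\varepsilon)=O(\varepsilon^{-q(1+1/s)})$. In particular, $\mathcal N(\varepsilon)=O(\varepsilon^{-2q})$ for all bounded closed convex sets $C,D$ with nonempty interior.*

*Remark 3.5.* The functions in Assumption (A1) of [20] are strongly convex and bounded on bounded sets. A common multiple of their Bregman distances to a fixed pair of anchors satisfies our (A1) with $q=2$. For Lipschitz mappings on bounded convex bodies, Algorithm 2 then converges to the Bregman projection of the anchors onto $\Omega$, which is the point sought in [20]. It produces an $\varepsilon$-solution after $O(\varepsilon^{-4})$ evaluations.

## 4. Application to monotone mappings

For monotone mappings a test with two evaluations suffices, and the boundary plays no role.

**Theorem 4.1.** *Suppose that (A1) and (A4) hold, and that $C,D$ are bounded closed convex sets. If $G\in\mathcal P_1(C)$ and $H\in\mathcal P_1(D)$ are monotone, an $\varepsilon$-solution can be found with $O(\varepsilon^{-q})$ evaluations.*

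*Proof.* Normalize the diameters as before. In Step 3 of Algorithm 2, use the following test instead.

Evaluate $Gx$. If $\langle Gx,x-y\rangle\le\varepsilon$ for all $y\in C$, then $\operatorname{gap}_G(x)\le\varepsilon$ by monotonicity, and we do not reject.

Otherwise fix $y\in C$ with $\langle Gx,x-y\rangle>\varepsilon$. Put $\rho=\varepsilon/8$, and let $w$ minimize $\langle Gx,\cdot\rangle$ on $C\cap B(x,\rho)$. For $z\in C\cap B(x,\rho/2)$, the point $z+(\rho/2)(y-z)$ lies in $C\cap B(x,\rho)$. Hence

$$\langle Gx,z-w\rangle\ge\tfrac\rho2\langle Gx,z-y\rangle\ge\tfrac\rho2\big(\varepsilon-\tfrac\rho2\big)>3\rho^2.$$

Since $\|Gw-Gx\|\,\|z-w\|\le\frac32\rho^2$, we get $\langle Gw,z-w\rangle>0$. Reject $x$ and return $Q=\{z\in C:\langle Gw,z-w\rangle\le0\}$, which contains $VI(C,G)$.

Each rejection increases $F_n$ by at least $(\varepsilon/16)^q$, and each iteration makes at most four evaluations. The counting in Theorem 3.3 completes the proof. $\square$

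## 5. Examples attaining the bounds

In this section $E_1=E_2=E_3=\ell_q$, $A=B=I$ and $C=D$. After relabelling the coordinates, we write

$$x=(x_0,x_1,x_2,z,w),\qquad x_0,x_1,x_2\in\mathbb R,\quad z,w\in\ell_q.$$

The coordinate functionals are $x_i^*$, $z_i^*$ and $w_i^*$. For $1\le s\le2$ define

$$C_s=\big\{x:\ x_0^2+\|z\|_{4q}^s+(\|x\|^2-4)_+^2\le1\big\}.$$

This is the unit ball of an equivalent norm, and it is $s$-smooth. The first term clearly satisfies (4), and the second does so by Lemma 2.5. The third is the composition of $\|x\|^2$ with a nondecreasing function having a Lipschitz derivative. By Lemma 2.5, its second differences are $O(\|h\|^2)$ on bounded sets.

We also use the $2$-smooth body $B(0,2)$ and the following set with empty interior:

$$C_\circ=\{x:\|x\|\le2,\ 2^i|z_i|\le1-x_0\text{ for all }i\ge1\}.$$

**Theorem 5.1.** *Let $2\le q<\infty$, $1\le s\le2$, $0<\nu\le1$ and $\sigma=\min\{s,1+\nu\}$.*

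(i) *If $C=C_s$, or if $s=2$ and $C=B(0,2)$, there is $c>0$ such that, for all small $\varepsilon$,*

$$\mathcal N(\varepsilon)\ge c\,\varepsilon^{-q\max\{1+1/\sigma,\,1/\nu\}}.$$

(ii) *If $C=C_\circ$, then $\mathcal N(\varepsilon)=\infty$ for all small $\varepsilon$.*

*Both statements hold even if $H$ is a known linear monotone mapping and $G$ is the product of a positive function and a monotone mapping.*

We first isolate the probabilistic argument. Fix $N\in\mathbb N$, positive numbers $\beta,\delta,\lambda_1,\dots,\lambda_N$, and a continuous function $L_0$. The unknown parameters are $\xi\in\{-1,1\}^N$, $\omega\in[0,\beta]^N$ and two distinct indices $j,k$. Put

$$L_i(x)=\xi_i\lambda_iz_i+\omega_i\quad(1\le i\le N),\qquad\iota=\frac{\beta}{64N(N+1)^2(2N+1)^N}.$$

Let $i(x)$ be the least index that maximizes $L_i(x)$ over $0\le i\le N$. The *label* of $x$ is $(i(x),\xi_{i(x)})$, where $\xi_0=1$. Call $x$ *regular* if

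- (a) $|w_j|\le\delta$ and $|w_k|\le\delta$;
- (b) $\xi_iz_i\ge0$ for some $1\le i\le N$;
- (c) any two of $L_0(x),\dots,L_N(x)$ differ by more than $2\iota$.

**Lemma 5.2.** *Let $G_{\xi,\omega,j,k}$ be mappings on $C$. Suppose that at regular points their value is one fixed function of the point and its label. For every algorithm making at most $N/16$ evaluations, there are parameters for which the first component of its output satisfies (a) with probability at least $3/4$.*

*Proof.* Let $T\le N/16$ be the number of evaluations. Choose $\xi$ and $\omega$ independently and uniformly. Consider the *ideal run*, in which every query is answered by the fixed function of the point and its label. This run does not depend on $j,k$. If all its queries are regular, it coincides with the true run.

*Condition (b).* Fix the seed and $\omega$. At each query, order the indices whose signs have not yet been revealed by decreasing $\lambda_i|z_i|+\omega_i$, with smaller indices first in case of a tie. Reveal their signs in this order, until one satisfies $\xi_iz_i\ge0$ or none remains.

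No index that is still unrevealed can be $i(x)$, so the revealed signs determine the label. Each newly revealed sign ends the scan with conditional probability at least $1/2$. The expected total number of revealed signs is therefore at most $2T$. If (b) fails at some query, all $N$ signs are revealed. By Markov's inequality, this has probability at most $2T/N\le1/8$.

*Condition (c).* Fix the seed. There are $2N+1$ labels, so all possible ideal queries lie in a set of at most $N(2N+1)^N$ points that does not depend on $\xi,\omega$. For one such point and one pair of indices, (c) fails with probability at most $4\iota/\beta$. The total probability of failure is at most $1/16$.

*Condition (a).* The ideal queries and output are finitely many random vectors in $\ell_q$. Their coordinates $w_n$ tend to zero almost surely. For sufficiently large fixed $j\ne k$, they all satisfy (a) with probability at least $15/16$.

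With probability at least $3/4$, all ideal queries are thus regular and the output satisfies (a). By Fubini's theorem, this remains true for some fixed $\xi,\omega$. $\square$

Let $\operatorname{smax}$ be the convolution of the maximum of finitely many real variables with a smooth probability density supported in the cube $\{\|a\|_\infty\le\iota\}$. It is convex and nondecreasing in each variable, and its first and second derivatives are bounded. If one variable exceeds all the others by more than $2\iota$, its gradient is the corresponding unit vector. Note that $2\iota<\beta/2$.

**Example 5.3.** This family gives the exponent $q(1+1/\sigma)$ and statement (ii). Let $\varepsilon$ be small, and put $\delta=\varepsilon/100$ and $\beta=\varepsilon^2$.

*Parameters.* In case (i), put

$$\lambda_i=\delta^{1-1/\sigma},\qquad\eta=4\beta/\delta^{1-1/\sigma},\qquad N=\lfloor\eta^{-q}\rfloor.$$

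Then $\eta\le400\varepsilon^{1+1/\sigma}$. Let $\psi(x)=\|z\|_{4q}^\sigma$ if $\sigma=1+\nu$, and let $\psi(x)=2(1-x_0)$ otherwise. In both cases $\|z\|_{4q}^\sigma\le\psi(x)$ on $C$, because $1-x_0^2\le2(1-x_0)$.

In case (ii), put $\lambda_i=2^i$ and $\psi(x)=2(1-x_0)$, and let $N$ be arbitrary.

In every case $\psi$ is convex and $\nabla\psi$ is $\nu$-Hölder. Since $\delta^{1-1/\sigma}t\le\delta+t^\sigma$ for $t\ge0$, we have

$$\psi(x)\ge0,\qquad\lambda_i|z_i|\le\delta+\psi(x)\qquad(x\in C).\tag{14}$$

Define two points by their nonzero coordinates:

$$\bar x:\quad x_0=1-\delta/4,\quad z_i=-4\beta\xi_i/\lambda_i\ \ (i\le N),\quad w_k=1.01;$$

$$y:\quad x_0=1,\quad x_1=-1-2\varepsilon,\quad w_j=1+\delta,\quad w_k=-0.01.$$

In case (i), the $z$-block of $\bar x$ satisfies $\|z\|_q\le1$ and

$$\|z\|_{4q}^s\le\|z\|_{4q}^\sigma\le\eta^{3\sigma/4}=O(\varepsilon^{3/2}).$$

This is at most $\delta/4$ for small $\varepsilon$. In case (ii) we use $4\beta\le\delta/4$ instead. In both cases the two points have norm less than $2$, and

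$$\bar x,y\in C,\qquad\psi(\bar x)\le\delta/2,\qquad\psi(y)=0.$$

*A monotone mapping.* Put

$$L_0=\psi-\delta,\qquad L_+=\psi-2\delta+10\delta w_j,\qquad L_-=-\beta(1+w_k).$$

The function $\varphi=\operatorname{smax}(L_-,L_+,L_0,\dots,L_N)$ is convex.

With $\chi(t)=\operatorname{sign}(t)(|t|-\delta)_+$, define

$$a=\chi(w_j),\qquad b=\chi(\varepsilon w_k-2a),\qquad e=x_1-2a-2b+2\varepsilon,$$

$$M_0x=a\,w_j^*+\varepsilon b\,w_k^*+e\,x_1^*.$$

The function $\chi$ is nondecreasing and $1$-Lipschitz. Hence differences between two points satisfy

$$\Delta a\,\Delta w_j\ge(\Delta a)^2,\qquad\varepsilon\,\Delta b\,\Delta w_k\ge(\Delta b)^2+2\Delta a\,\Delta b.$$

Also $\Delta x_1=\Delta e+2\Delta a+2\Delta b$. It follows that

$$\langle\Delta M_0,\Delta x\rangle\ge(\Delta a+\Delta b+\Delta e)^2\ge0.$$

Thus $M=M_0+\nabla\varphi$ is monotone. We compute it in three regions.

1. At $\bar x$ we have $a=0$, $b=\varepsilon$ and $e=0$, so $M_0\bar x=\beta w_k^*$. Also $L_-=-2.01\beta$, while all the other functions are at most $-3\beta$. Therefore $M\bar x=0$.

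2. At a regular point we have $a=b=0$, $L_+\le L_0-\delta/2$ and $L_-\le-\beta/2$. Some $L_i$ is nonnegative by (b). By (c),
$$Mx=(x_1+2\varepsilon)x_1^*+\nabla L_{i(x)}(x).\tag{15}$$

3. On $C\cap B(y,1/2)$ we have $L_+\ge\psi+3\delta$ and $L_-\le0$. By (14), $L_+$ exceeds all the other functions by at least $\delta$. Hence $M$ agrees there with
$$\widetilde M=M_0+\nabla\psi+10\delta w_j^*.$$

*The problem.* Define

$$Gx=\big(\vartheta+c_1(\tfrac12-\|x-y\|)_+\big)Mx,\qquad Hx=c_2(x_2x_1^*-x_1x_2^*).$$

The norm and the $\nu$-Hölder constant of $\widetilde M$ on $C$ are bounded independently of $\varepsilon$, $N$ and the unknown parameters. We can therefore choose $c_1>0$, independent of all these, so that $c_1(\frac12-\|x-y\|)_+\widetilde Mx$ has norm and Hölder constant at most $1/2$ on $C$.

Next choose $\vartheta>0$ so that $\vartheta M$ has the same bounds. It depends on $\varepsilon$ and $N$, but can be taken independent of $\xi,\omega,j,k$. Then $G\in\mathcal P_\nu(C)$.

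For a small fixed $c_2>0$, the skew mapping $H$ also belongs to $\mathcal P_\nu(C)$. Both mappings vanish at $\bar x$, so $(\bar x,\bar x)\in\Omega$.

At regular points $\|x-y\|\ge1$, and so $G=\vartheta M$. By (15), Lemma 5.2 applies.

*The gap of the output.* Fix $c_3>0$ with $c_3<c_1/4$ and $c_3(1+1/c_2)\le1$. Suppose that $(u,v)$ is a $c_3\varepsilon$-solution and that $u$ satisfies (a).

The point whose only nonzero coordinate is $x_2=-1$ lies in $C$. Testing at this point gives $\operatorname{gap}_H(v)\ge-c_2x_1^*(v)$. Since $\|u-v\|\le c_3\varepsilon$, we obtain $x_1^*(u)\ge-\varepsilon$.

At $y$ we have $a=1$, $b=-2$ and $e=1$. Moreover $\langle\nabla\psi(y),u-y\rangle\ge0$, because $y$ minimizes $\psi$ on $C$. Hence

$$\begin{aligned}\langle My,u-y\rangle&\ge(1+10\delta)\big(w_j^*(u)-1-\delta\big)-2\varepsilon\big(w_k^*(u)+0.01\big)+x_1^*(u)+1+2\varepsilon\\&\ge x_1^*(u)+2\varepsilon-16\delta\ \ge\ \varepsilon/2.\end{aligned}$$

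Thus $\operatorname{gap}_G(u)\ge c_1\varepsilon/4>c_3\varepsilon$, a contradiction. Lemma 5.2 now gives

$$\mathcal N(c_3\varepsilon)>N/16.\tag{16}$$

**Example 5.4.** This family gives the exponent $q/\nu$ in case (i). For small $\varepsilon$, take

$$\beta=\varepsilon^{1/\nu},\quad\delta=\tfrac12,\quad\lambda_i=1,\quad N=\lfloor(4\beta)^{-q}\rfloor,\quad L_0=-1,\quad L_-=-\beta(1+w_k).$$

Put $\varphi=\operatorname{smax}(L_-,L_0,\dots,L_N)$. Let $y\in C$ have the nonzero coordinates $z_i=-4\beta\xi_i$ for $i\le N$, and $w_k=1$.

On $B(y,\beta/4)$ we have $L_-\ge-\frac94\beta$, while all the other functions are at most $-\frac{11}4\beta$. Hence $\nabla\varphi=-\beta w_k^*$ there. For small $\vartheta>0$, independent of the unknown parameters, the mapping

$$Gx=\Big(\vartheta+\frac1{2\beta}\big(\tfrac\beta4-\|x-y\|\big)_+^\nu\Big)\nabla\varphi(x)$$

therefore belongs to $\mathcal P_\nu(C)$. Take $H=0$. If $\bar x$ minimizes $\varphi$ on $C$, then $(\bar x,\bar x)\in\Omega$.

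At regular points, $L_-\le-\beta/2$ and $\|x-y\|\ge1/2$. Thus $Gx=\vartheta\nabla L_{i(x)}(x)$, and Lemma 5.2 applies. Every $u\in C$ satisfying (a) has

$$\operatorname{gap}_G(u)\ge\langle Gy,u-y\rangle\ge\tfrac12(\beta/4)^\nu\big(1-w_k^*(u)\big)\ge\varepsilon/16.$$

Consequently

$$\mathcal N(\varepsilon/17)>N/16.\tag{17}$$

*Proof of Theorem 5.1.* In case (i), the number $N$ in (16) has order $\varepsilon^{-q(1+1/\sigma)}$, and the number $N$ in (17) has order $\varepsilon^{-q/\nu}$. In case (ii), (16) holds for every $N$, with $c_3$ and the admissible range of $\varepsilon$ independent of $N$. $\square$

Theorems 3.3 and 5.1 together give the following.

**Corollary 5.5.** *Let $A=B=I$ on $\ell_q$, where $2\le q<\infty$. The following hold for small $\varepsilon$.*

(i) *For $\nu=1$ and $C=D=C_s$, the number $\mathcal N(\varepsilon)$ has exact order $\varepsilon^{-q(1+1/s)}$. In particular, every exponent in $[3,4]$ occurs on the unit ball of an equivalent norm on $\ell_2$.*

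(ii) *If $s\ge\min\{1+\nu,1/\nu\}$ and $C=D=C_s$, then $\kappa=q\max\{1+1/\sigma,1/\nu\}$ and, for some constant $c$,*

$$c^{-1}\varepsilon^{-\kappa}\le\mathcal N(\varepsilon)\le c\,\varepsilon^{-\kappa}\mathcal L(\varepsilon).$$

(iii) *For $C=D=B(0,2)$, the bounds in (ii) hold for every $\nu\in(0,1]$, with*

$$\kappa=q\max\Big\{\frac{2+\nu}{1+\nu},\frac1\nu\Big\}.$$

*The two regimes meet at $\nu=(\sqrt5-1)/2$, which is the only value for which the logarithmic factor appears.*

*Proof.* The condition on $s$ in (ii) says that $\nu\sigma\ge1$ or $\sigma=1+\nu$. If $\nu\sigma\ge1$, then $\kappa=q(1+1/\sigma)$, and this is at least $q/\nu$ because $1/\nu-1/\sigma\le1/(\nu\sigma)$. Otherwise $\sigma=1+\nu$ and $\kappa=q/\nu>q(1+1/\sigma)$. Thus the exponents in the two theorems agree. Statements (i) and (iii) correspond to $\nu=1$ and $s=2$. $\square$

## 6. Conclusion

We have determined the worst-case number of evaluations needed to solve consistent split equality variational inequality problems in the dual gap, for Lipschitz pseudomonotone mappings on bounded $s$-smooth bodies in $q$-uniformly convex spaces. Its order is $\varepsilon^{-q(1+1/s)}$, and a strongly convergent algorithm attains it without any weak continuity assumption. Smoothness of the bodies is not needed for convergence, but its absence can raise the exponent from $3q/2$ to $2q$.

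The lower bounds concern particular bodies, and we do not claim that they hold for every body of the same smoothness. We have not bounded the cost of the auxiliary convex minimizations. For Hölder mappings two questions remain open: the exponent when $s<\min\{1+\nu,1/\nu\}$, and whether the logarithmic factor is needed when $\nu\sigma=1$ and $\nu<1$.
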